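# Bayesian Nonparametric Inference under General Selection Bias: A Bernstein–von Mises Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet process prior is placed on a distribution that is observed only through biased versions of itself. Each observation may have its own weight function, bounded or not, so the likelihood contains as many intractable normalizing constants as there are data. We prove that the posterior is asymptotically normal and efficient for every linear functional with a finite information bound, and that credible bands are asymptotically valid confidence bands. Beyond identifiability and logarithmic moments of the base measure, the only condition is that the joint density of design variable and observation, relative to its marginals, is square integrable. This is automatic for length bias, for finitely many biased samples and for one-sided truncation. The exponent is sharp: if the density is only in $L^p$ for every $p<2$, the posterior can be inconsistent. Under the same condition the nonparametric maximum likelihood estimator is efficient, and a two-step Gibbs sampler decorrelates in $O(\log n)$ sweeps.

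*Keywords:* Bernstein–von Mises theorem; Biased sampling; Dirichlet process; Log-concavity; Truncation.

## 1 Introduction

Let $F$ be an unknown distribution and let $w(t,y)\ge0$ be a known function. We observe pairs $(T_1,Y_1),\dots,(T_n,Y_n)$, where $T_i$ records how the $i$-th unit was selected and
$$P(Y_i\in dy\mid T_i=t)=\frac{w(t,y)\,F(dy)}{\int w(t,x)\,F(dx)}.\tag{1}$$

Length bias is the case $w(t,y)=y$. When $T$ takes finitely many values we have the selection bias model of Vardi (1982, 1985). When $w(t,\cdot)$ is the indicator of a half-line or an interval we have the truncated data of astronomy and survival analysis (Woodroofe, 1985; Efron and Petrosian, 1999).

The nonparametric likelihood is
$$l(F)=\prod_{i=1}^n\frac{F\{Y_i\}}{\int w(T_i,x)\,F(dx)},$$
and its maximizer $\widehat F_n$ among distributions carried by the sample is the NPMLE. Its asymptotic theory has been built one design at a time. Gill et al. (1988) treated finitely many weights, Woodroofe (1985) one-sided truncation, and de Uña-Álvarez and Van Keilegom (2021) double truncation. Computing $\widehat F_n$ is a matrix scaling problem, for which González-Sanz and Hundrieser (2023) give related limit theorems when $\log w$ is bounded.

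Much less is known about the posterior. The Bernstein–von Mises theorems for direct sampling (Lo, 1983), one weight function (Lo, 1993) and right censoring (Kim and Lee, 2004) rest on conjugacy. General theorems such as that of Castillo and Rousseau (2015) concern dominated models. With a Dirichlet prior, model (1) is in general neither conjugate nor dominated.

Hatjispyros, Nicoleris and Walker (2015) identified the normalizing constant, together with an unbounded weight, as the obstacle to placing a prior on the distribution of interest. They modeled the length biased law instead and debiased afterwards, arguing that little is lost, and they suggested that other weights could be handled likewise. Once several weights are present this device is unavailable. The weight linking the pooled sample to $F$ then depends on the unknown normalizing constants.

We keep the prior on $F$. The posterior is still obtained by debiasing, but with a random weight whose coefficients are log-concave on the logarithmic scale. We show that this randomness supplies exactly the right amount of uncertainty, with no boundedness, smoothness or entropy condition on the weights. As far as we know, the result is new in this generality for the NPMLE as well.

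Section 2 gives the conditions, the information bound and the main analytic tool. Section 3 describes the posterior and states the theorems. Section 4 contains examples and shows that the main condition is sharp. Section 5 is a discussion, and the asymptotic proofs are in the Appendix.

## 2 Supporting theory and methodology

The pairs $(T_i,Y_i)$ are i.i.d. in a product of Polish spaces. The law of $T$ is $Q$, and (1) holds with $F=F_0$. Write $F\varphi=\int\varphi\,dF$ and $w_t=w(t,\cdot)$, and suppose $z(t)=F_0w_t\in(0,\infty)$. Put
$$\omega(y)=\int\frac{w(t,y)}{z(t)}\,Q(dt),\qquad dG=\omega\,dF_0,\qquad \xi(t,y)=\frac{w(t,y)}{z(t)\,\omega(y)}.$$
Then $G$ is the law of $Y$, and $\xi$ is the density of $(T,Y)$ with respect to $Q\otimes G$. We assume the following.

**(A1)** $\omega>0$ $F_0$-almost everywhere, and $a(T)=h(Y)$ a.s. only if both sides are a.s. constant.

**(A2)** $\iint\xi^2\,dQ\,dG<\infty$.

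Condition (A1) is necessary for identifiability. If it fails, $F_0$ can be rescaled on a set without changing the law of the data.

By (A2) there is a singular value expansion (Lancaster, 1958)
$$\xi(t,y)=1+\sum_{k\ge1}\sigma_k\,a_k(t)\,h_k(y),\qquad \sigma_1\ge\sigma_2\ge\cdots,\qquad\sum_k\sigma_k^2<\infty.\tag{2}$$
Here $(a_k)$ and $(h_k)$ are centered and orthonormal in $L^2(Q)$ and $L^2(G)$, and the sum may be finite or empty. We have $E\{a_k(T)\mid Y\}=\sigma_kh_k(Y)$ and $E\{h_k(Y)\mid T\}=\sigma_ka_k(T)$. Condition (A1) gives $\sigma_1<1$. Harchaoui et al. (2024) use the same expansion for a different estimator, based on permanents.

For an $F_0$-integrable $\varphi$ let $\tilde\varphi=(\varphi-F_0\varphi)/\omega$. Along the path $dF\propto(1+\tau g)\,dF_0$, with $g$ bounded, the score is $g(Y)-E\{g(Y)\mid T\}$ and the derivative of $F\varphi$ is $G(\tilde\varphi g)$. The score has variance at most $Gg^2$, so a finite information bound requires
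$$G\tilde\varphi^2=\int\frac{(\varphi-F_0\varphi)^2}{\omega}\,dF_0<\infty.\tag{3}$$
Under (3), put $\gamma_k(\varphi)=G(\tilde\varphi h_k)$ and
$$\psi_\varphi(t,y)=\tilde\varphi(y)-\sum_k\frac{\sigma_k\gamma_k(\varphi)}{1-\sigma_k^2}\{a_k(t)-\sigma_kh_k(y)\}.$$
This has the form of a score, with $g=\tilde\varphi+\sum_k\sigma_k^2\gamma_kh_k/(1-\sigma_k^2)\in L^2(G)$, and $E(\psi_\varphi\mid Y)=\tilde\varphi(Y)$. It is therefore the efficient influence function (Bickel et al., 1993). Its covariance is
$$v(\varphi,\varphi')=G(\tilde\varphi\tilde\varphi')+\sum_k\frac{\sigma_k^2}{1-\sigma_k^2}\,\gamma_k(\varphi)\gamma_k(\varphi').\tag{4}$$

We will expand the posterior density about a Dirichlet law in dimension $n$. The difficulty is to show that no posterior mass lies where the expansion fails. The next lemma deduces this from log-concavity.

The Cheeger constant $\kappa(\mu)$ of a probability measure on a Euclidean space is the largest $\kappa$ such that
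$$\kappa\,\inf_{b\in\mathbb R}\int|g-b|\,d\mu\le\int\|\nabla g\|\,d\mu$$
for all locally Lipschitz $g$. It is positive for log-concave densities, and Cheeger's inequality states that $\operatorname{Var}_\mu g\le4\kappa(\mu)^{-2}\int\|\nabla g\|^2d\mu$. We use two further published results.

- A product of laws on the line has Cheeger constant at least $1/(2\sqrt6)$ times the smallest constant of its factors (Bobkov and Houdré, 1997).
- If two log-concave densities $\mu,\nu$ are at total variation distance at most $1-\delta$, then $\kappa(\mu)\ge c_\delta\,\kappa(\nu)$, where $c_\delta>0$ depends only on $\delta$ and not on the dimension (Milman, 2009, Theorem 5.5).

**Lemma 1.** *For each $n$, let $\nu_n$ be a log-concave probability density on a Euclidean space, with $\inf_n\kappa(\nu_n)>0$. Let $D_n$ be a $C^1$ function such that $e^{D_n}\nu_n$ is log-concave and integrable. Suppose that under $\nu_n$*

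*(a) $D_n$ converges in law to a real variable $D$, with $Ee^{pD}<\infty$ for some $p>1$;*

*(b) $\limsup_nE\|\nabla D_n\|^q<\infty$ for every $q\ge1$.*

*Then $e^{D_n}$ is uniformly integrable under $\nu_n$, and the densities $\mu_n\propto e^{D_n}\nu_n$ satisfy $\liminf_n\kappa(\mu_n)>0$.*

**Proof.** Let $Z_n(s)=\int e^{sD_n}d\nu_n$. This is continuous on $[0,1]$ and $Z_n(0)=1$. Let $L=Ee^{\max(D,0)}\ge1$.

Suppose that $s_n\in[0,1]$ and $Z_n(s_n)\le2L$ along a subsequence. The density $\mu_n'=e^{s_nD_n}\nu_n/Z_n(s_n)$ is log-concave, since it is proportional to a weighted geometric mean of two log-concave functions.

Choose $r$ with $\nu_n(|D_n|\le r)\ge1/2$ for all $n$. On this set $\mu_n'\ge e^{-r}\nu_n/(2L)$. So $\mu'_n$ and $\nu_n$ share mass at least $\delta=e^{-r}/(4L)$ there, and Milman's theorem bounds $\kappa(\mu_n')$ away from zero.

For $t\ge r$ let $g=\min\{1,(D_n-t)^+\}$. It vanishes on a set of $\mu_n'$-measure at least $\delta$, so $\int g\,d\mu_n'\le(1+\delta^{-1})\int|g-b|\,d\mu_n'$ for every $b$. Apply the definition of $\kappa$, multiply by $Z_n(s_n)$ and use Hölder's inequality. For large $n$ this gives
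$$\int_{D_n>t+1}e^{s_nD_n}d\nu_n\le Ce^{t+1}\int_{t\le D_n\le t+1}\|\nabla D_n\|\,d\nu_n\le C_q\,e^t\,\nu_n(D_n\ge t)^{1-1/q}.$$
By (a), the upper limit in $n$ is at most $C_q'\exp\{t-p(1-1/q)t\}$. For large $q$ this tends to zero as $t\to\infty$. Hence $e^{s_nD_n}$ is uniformly integrable, and consequently $\limsup Z_n(s_n)\le L$.

If $Z_n(1)>2L$ infinitely often, continuity gives $s_n$ with $Z_n(s_n)=2L$, which we have just excluded. So $Z_n(1)\le2L$ eventually, and the argument applies with $s_n=1$. ∎

## 3 The model and inference

The prior for $F$ is the Dirichlet process $\mathrm{DP}(\alpha)$ of Ferguson (1973), where $\alpha$ has total mass $c\in(0,\infty)$. Put $\omega_*(y)=\int\min\{1,w(t,y)/z(t)\}\,Q(dt)$. We assume the following.

**(A3)** $0<\int\log(1+w_t)\,d\alpha<\infty$ for $Q$-almost every $t$, $\ \omega<\infty$ $\alpha$-almost everywhere, and $\int\log(1/\omega_*)\,d\alpha<\infty$.

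The first part says that the denominator of (1) is positive and finite under the prior. The last limits the prior mass in regions that are hardly ever sampled. For length bias, (A3) reduces to $\int|\log y|\,d\alpha<\infty$.

Let $\alpha_n=\alpha+\sum_i\delta_{Y_i}$. Given the $T_j$, the joint law of $F$ and the $Y_j$ has density $\prod_jw(T_j,Y_j)/Fw_{T_j}$ relative to direct sampling. So the posterior is
$$\Pi_n(dF)\propto\prod_{j=1}^n(Fw_{T_j})^{-1}\;\mathrm{DP}(\alpha_n)(dF).\tag{5}$$

We use the following independent auxiliary variables: standard exponentials $\varepsilon_1,\dots,\varepsilon_n,\eta_1,\dots,\eta_n$, a variable $\varepsilon_0\sim\mathrm{Ga}(c,1)$, and a gamma process $M_\alpha$ with shape $\alpha$. Then $M=\sum_i\eta_i\delta_{Y_i}+M_\alpha$ is a gamma process with shape $\alpha_n$, that is,
$$Ee^{-Mg}=\exp\Big\{-\int\log(1+g)\,d\alpha_n\Big\}.\tag{6}$$
The next augmentation is of a standard kind; see James et al. (2009) and Caron and Teh (2012).

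**Proposition 1.** *Almost surely (5) is proper. Let $W_u=1+\sum_ju_jw_{T_j}$, and let $u\in(0,\infty)^n$, independent of $M$, have density proportional to $\exp\{-\int\log W_u\,d\alpha_n\}$. Then $F(dy)\propto M(dy)/W_u(y)$ has law $\Pi_n$. Given $F$, the vector $u$ is distributed as $(\varepsilon_j/(\varepsilon_0Fw_{T_j}))_{j\le n}$.*

**Proof.** For $0<\delta<1$ we have $Mw_{T_j}\ge\{\eta_jw(T_j,Y_j)\}^{1-\delta}(M_\alpha w_{T_j})^\delta$. Each $M_\alpha w_{T_j}$ is finite and dominates a multiple of a gamma variable. Taking $\delta$ small, Hölder's inequality gives $0<E\prod_j(Mw_{T_j})^{-1}<\infty$.

Let $\widetilde M$ have the law of $M$ tilted by this product. The total mass of $M$ is $\mathrm{Ga}(n+c,1)$ and independent of its normalization. Hence the normalization $F$ of $\widetilde M$ has law (5), and its total mass $\varepsilon_0$ is an independent $\mathrm{Ga}(c,1)$ variable.

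Set $u_j=\varepsilon_j/\widetilde Mw_{T_j}$. Relative to the law of $M$ and Lebesgue measure, $(\widetilde M,u)$ has density proportional to $\exp\{-\widetilde M(W_u-1)\}$. By (6), $u$ has the stated density, and given $u$ the measure $W_u\widetilde M$ has the law of $M$. ∎

This gives a Gibbs sampler with two steps.

1. Given $F$, draw new $\varepsilon_j$ and form the weight $W(y)=\varepsilon_0+\sum_j\varepsilon_j\,w(T_j,y)/Fw_{T_j}$.
2. Draw a new $M$ and debias it: $F(dy)\propto M(dy)/W(y)$.

We now state the main result. Weak convergence is understood as in van der Vaart and Wellner (1996).

**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal F$ be a countable class of $F_0$-integrable functions such that $\{\tilde\varphi:\varphi\in\mathcal F\}$ is $G$-Donsker. Suppose that $\Phi=\sup_{\mathcal F}|\varphi-F_0\varphi|$ satisfies*
$$\int\frac{\Phi^2}{\omega}\,dF_0<\infty,\qquad\int\log(1+\Phi)\,d\alpha<\infty.$$
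*Let $\mathbb G$ be the centered Gaussian process with covariance (4). Then the following hold in $\ell^\infty(\mathcal F)$.*

*(a) With probability tending to one the NPMLE exists and is unique. Uniformly in $\varphi$,*
$$\sqrt n(\widehat F_n-F_0)\varphi=n^{-1/2}\sum_i\psi_\varphi(T_i,Y_i)+o_P(1),$$
*and this process converges in law to $\mathbb G$.*

*(b) The bounded Lipschitz distance between the posterior law of $\sqrt n(F-\widehat F_n)$ and the law of $\mathbb G$ tends to zero in probability.*

For a single $\varphi$ the conditions reduce to two necessary ones: the finite information bound (3), and the logarithmic moment that makes $F|\varphi|$ finite under the prior. For real $Y$ with $\int\omega^{-1}dF_0<\infty$ they hold for the indicators of half-lines with rational endpoints. Thus, for nondegenerate $F_0$, supremum norm credible bands around $\widehat F_n$ have asymptotically their nominal coverage.

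Let $\mathsf P$ be the transition operator of one sweep of the sampler.

**Theorem 2.** *Assume (A1)–(A3). For every $\delta>0$ there is a constant $C$ such that, for all large $n$ and with probability at least $1-\delta$,*
$$\operatorname{Var}_{\Pi_n}(\mathsf P^sg)\le\exp\Big(-\frac{s}{C\log n}\Big)+\frac Cn$$
*for all $s\ge0$ and all measurable functions $g$ of $F$ with $|g|\le1$.*

## 4 Illustrations

### 4.1 Designs covered by the theorems

**Example 1: finitely many biased samples.** If the random label $T$ takes finitely many values, then $\xi(t,y)\le1/Q\{t\}$. So (A2) holds for all weights, bounded or not. Condition (A1) is the connectedness condition of Vardi (1985).

**Example 2: selection probabilities.** Suppose $T\sim Q_0$ and $Y\sim F_0$ are drawn independently and the pair is kept with probability $w(T,Y)\le1$. With $p(y)=\int w(t,y)\,Q_0(dt)$, substitution gives
$$\iint\xi^2\,dQ\,dG=\iint\frac{w(t,y)^2}{z(t)\,p(y)}\,Q_0(dt)\,F_0(dy),\tag{7}$$
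where $0/0=0$. If $p\ge p_0>0$ $F_0$-almost everywhere, this is at most $1/p_0$. So (A2) holds whenever every unit has a chance of selection bounded away from zero. This includes double truncation with arbitrarily short windows, and truncation by any measurable family of sets in any dimension.

**Example 3: one-sided truncation.** Take $w(t,y)=\mathbf 1(t\le y)$ in Example 2, so that $p(y)=Q_0(-\infty,y]$ and $z(t)=F_0[t,\infty)$. Choose $y_0$ with $p(y_0)z(y_0)>0$. Splitting (7) at $t=y_0$ bounds it by $1/z(y_0)+1/p(y_0)$, so (A2) always holds.

Condition (A1) holds if $p>0$ $F_0$-almost everywhere, because any two observable values share a set of truncation times of positive probability. The credible bands are then valid under Woodroofe's condition $\int p^{-1}dF_0<\infty$.

**Example 4: a continuum of size biases.** Let $w(t,y)=y^t$, with $F_0$ log-normal and $T$ normal. Then $(T,\log Y)$ is bivariate normal with some correlation $|r|<1$. So (A1) holds and $\iint\xi^2\,dQ\,dG=1/(1-r^2)$.

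### 4.2 Sharpness of the square integrability condition

**Theorem 3.** *There is a model with $w\le1$ and $\alpha=F_0$ that satisfies (A1) and (A3), has $\xi\in L^p(Q\otimes G)$ for every $p<2$, and has the following property. For a set $I_0$ with $F_0(I_0)=1/2$, the information bound for $F(I_0)$ is finite, but $\Pi_n\{F(I_0)>\delta\}\to0$ in probability for every $\delta>0$.*

**Proof.** Let $I_k=(k,k+1]$ for $k\ge0$, and let $\lambda_k\propto\exp(-k^{1/3})$, $k\ge1$, sum to one. Let $F_0$ have density $1/2$ on $I_0$ and $\lambda_k/2$ on $I_k$. Take
$$Q\{k\}=\lambda_k,\qquad w_k=\lambda_k\mathbf 1_{I_0}+\mathbf 1_{I_k}.$$
Then $z(k)=\lambda_k$ and $\omega=1$, while $\omega_*$ equals $1$ on $I_0$ and $\lambda_k$ on $I_k$. So (A3) holds. Every weight charges $I_0$, so (A1) holds. Moreover,
$$\iint\xi^p\,dQ\,dG=\tfrac12+\tfrac12\sum_k\lambda_k^{2-p}<\infty\qquad(p<2).$$
If $g_k$ is the mean of $g$ on $I_k$, then $\operatorname{Var}E\{g(Y)\mid T\}=\frac14\operatorname{Var}g_T\le\frac12\operatorname{Var}g(Y)$. The score therefore has variance at least $\frac12\operatorname{Var}g(Y)$, and the information bound is finite.

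Call $k$ isolated if $1/n\le\lambda_k\le2/n$, exactly one observation has $T_i=k$, and that observation lies in $I_k$. The number of indices with $\lambda_k$ in this range is of order $(\log n)^2$. Each is isolated with probability bounded below, and the covariances of these events are $O(1/n)$. So with probability tending to one, at least a constant times $(\log n)^2$ indices are isolated.

Under the prior, $F(I_k)=m_k/\sum_lm_l$ with independent $m_k\sim\mathrm{Ga}(\alpha(I_k),1)$. The likelihood is homogeneous of degree zero in $(m_k)$, so $\sum_lm_l$ is still $\mathrm{Ga}(1,1)$ under the posterior. Given $m_0$, the other $m_k$ remain independent. An isolated one has posterior density proportional to
$$\frac{m^{\alpha(I_k)}e^{-m}}{m+\lambda_km_0}.$$
If $\delta\le m_0\le1/\delta$, this function has integral $O(\log n)$ over $(0,1)$ and integral bounded below over $(1,2)$. Hence $m_k\ge1$ with conditional probability at least a constant times $1/\log n$. The number of isolated $k$ with $m_k\ge1$ then tends to infinity.

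Since $\sum_lm_l$ is tight, the posterior probability of $\delta\le m_0\le1/\delta$ must tend to zero for every $\delta$. Therefore $m_0\to0$, and so $F(I_0)\to0$. ∎

### 4.3 Remarks

- The first term of (4) is the variance produced by debiasing with the fixed weight $\omega$. The second is the cost of the unknown normalizing constants. In the posterior it comes from the randomness of $W$.
- With one weight the second term vanishes, and $W$ is proportional to $w$ plus a constant of order $1/n$. For the Dirichlet process, this supports the view of Hatjispyros et al. (2015) that one may equally model the biased law.
- The augmentation of Proposition 1 also applies to a Dirichlet mixture placed on the density of interest. Given the latent component parameters, the mixing measure has a posterior of the form (5), with $w$ replaced by its kernel average. For length bias and a log-normal kernel with location $\mu$ and precision $\lambda$, that average is $\exp\{\mu+1/(2\lambda)\}$.

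## 5 Discussion

Under a single moment condition on the design, the normalizing constants of biased sampling prevent neither computation nor efficient Bayesian inference. The exponent in that condition cannot be lowered, even if only consistency is wanted. Lemma 1 takes the place of the tests and entropy bounds usually needed to localize a posterior, and it may be useful in other models without domination.

We have assumed known weights and uncensored observations, and we have not studied the asymptotics of mixture priors. Censoring adds factors to (5) that in general destroy the log-concavity used here.

## Appendix: Asymptotics

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $\mathbf 1$ is a vector of ones. Functions act on vectors coordinatewise. Vector remainders are measured in the Euclidean norm. The symbols $o_P$ and $O_P$ refer to the *reference law*, under which the data and the auxiliary variables of Section 3 are independent.

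**Proof of Theorem 1.**

**Step 1: the data matrix.** For an integer $m$, define the $n\times m$ matrices
$$A_{jk}=n^{-1/2}a_k(T_j),\qquad H_{ik}=n^{-1/2}h_k(Y_i).$$
Put $S=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, $U=A^\top\mathbf 1$, $V=H^\top\mathbf 1$ and $\gamma(\varphi)=(\gamma_k(\varphi))_{k\le m}$. For fixed $m$, the following quantities are $o_P(1)$:

- $\|A^\top A-I\|$ and $\|H^\top H-I\|$;
- the largest row norms of $A$ and $H$;
- $\sup_{\mathcal F}\|\hat\gamma(\varphi)-\gamma(\varphi)\|$, where $\hat\gamma_k(\varphi)=n^{-1}\sum_i\eta_i\tilde\varphi(Y_i)h_k(Y_i)$, and the same quantity with $\eta_i$ replaced by $1$.

The last holds because a Glivenko–Cantelli class multiplied by a fixed integrable function is Glivenko–Cantelli when the product has an integrable envelope (van der Vaart and Wellner, 2000). Let $m=m_n\to\infty$ so slowly that these statements persist and $m/n\to0$. If (2) is a finite sum, let $m$ be its length. Then $SU$ and $SV$ are $O_P(1)$, while $U$ and $V$ are $O_P(\sqrt m)$.

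The matrix $K_{ji}=\xi(T_j,Y_i)/n$ decomposes as
$$K=n^{-1}\mathbf 1\mathbf 1^\top+ASH^\top+R,\qquad R_{ji}=\rho(T_j,Y_i)/n,\tag{8}$$
where $\rho$ is the tail of (2). Its norm $\|\rho\|_2$ in $L^2(Q\otimes G)$ tends to zero. With $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$, we claim that
$$\|R\|_{HS},\quad R\mathbf 1,\quad R^\top\mathbf 1,\quad R^\top\varepsilon,\quad\varepsilon^\top R\mathbf 1\qquad\text{are all }o_P(1).\tag{9}$$
The diagonal of $R$ contributes at most $n^{-1}\sum_i(1+\varepsilon_i)|\rho(T_i,Y_i)|$ to each. This has mean $2\iint|\rho|\,\xi\,dQ\,dG\le2\|\rho\|_2\|\xi\|_2$.

The kernel $\rho$ integrates to zero in each argument. So off-diagonal entries $R_{ji}$ and $R_{j'i'}$ are centered, and uncorrelated unless $\{i,j\}=\{i',j'\}$. Each off-diagonal contribution therefore has second moment at most $4\|\rho\|_2^2$. This proves (9).

It follows that $\|K\|_{HS}=O_P(1)$ and $\max_{j,i}K_{ji}=o_P(1)$. Also
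$$K\mathbf 1-\mathbf 1=ASV+o_P(1),\qquad K^\top\mathbf 1-\mathbf 1=HSU+o_P(1).\tag{10}$$
Both vectors are $O_P(1)$ in Euclidean norm and $o_P(1)$ in maximum norm.

**Step 2: the density of the random weight.** Put $\xi_0=1/\omega$ and $\xi_j=\xi(T_j,\cdot)$. Parametrize $u$ by the point $x$ of the hyperplane $\{\sum_{j=0}^nx_j=0\}$ for which
$$(e^{x_0},\dots,e^{x_n})\propto(1,u_1z(T_1),\dots,u_nz(T_n)).$$
Define
$$B(y)=\frac{\sum_{j=0}^ne^{x_j}\xi_j(y)}{\sum_{j=0}^ne^{x_j}},\qquad\pi_j(y)=\frac{e^{x_j}\xi_j(y)}{\sum_{l=0}^ne^{x_l}\xi_l(y)}.$$
Then $W_u\propto\omega B$. By Proposition 1, the posterior density of $x$ is
$$\mu_n(x)\propto\exp\Big\{cx_0+\sum_{j=1}^nx_j-\int\log\Big(\sum_{j=0}^ne^{x_j}\omega\xi_j\Big)d\alpha_n\Big\}.$$

Under the reference law, take $x$ to be the orthogonal projection of $(\log\varepsilon_j)_{j=0}^n$ onto the hyperplane. Its density is
$$\nu_n(x)\propto\exp\Big\{cx_0+\sum_{j=1}^nx_j-(n+c)\log\sum_{j=0}^ne^{x_j}\Big\}.$$
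Both densities are log-concave. Orthogonal projection cannot decrease the Cheeger constant, so the product theorem gives $\inf_n\kappa(\nu_n)>0$.

Write $B_i=B(Y_i)$ and $\mathbf B=(B_i)_{i\le n}$. We have $\mu_n\propto e^{D_n}\nu_n$, where, up to a constant depending on the data,
$$D_n=-\sum_i\log B_i-\int\log(\omega B)\,d\alpha.\tag{11}$$

Consider first the prior term, the second in (11). Its gradient has coordinates $c\,\varepsilon_j/\sum_l\varepsilon_l-\int\pi_j\,d\alpha$, so its $\ell^1$ norm is at most $2c$. For $\alpha$-almost every $y$, the variables $\varepsilon_j\xi_j(y)$, $j\ge1$, are i.i.d. with mean one. Hence $\max_j\pi_j(y)\to0$ almost surely. By dominated convergence the maximum norm of the gradient tends to zero in mean, and so does its Euclidean norm. Since $\inf_n\kappa(\nu_n)>0$, the prior term is a data-dependent constant plus $o_P(1)$.

For the first term, let $\bar\varepsilon=n^{-1}\sum_{j=0}^n\varepsilon_j$ and
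$$X=A^\top\varepsilon=U+N,\qquad N=A^\top(\varepsilon-\mathbf 1).$$
We have $EX_k^2=2$, so $SX=O_P(1)$. By (8),
$$\bar\varepsilon\,(B_i-1)=n^{-1}\varepsilon_0\{\xi_0(Y_i)-1\}+(HSX)_i+(R^\top\varepsilon)_i.$$
Since $G\xi_0=1$, the vector $n^{-1}(\xi_0(Y_i)-1)_i$ has $\ell^1$ norm $O_P(1)$. Its sum and its maximum norm are $o_P(1)$, and hence so is its Euclidean norm. Using (9) and $\bar\varepsilon=1+O_P(n^{-1/2})$, we obtain
$$\mathbf B-\mathbf 1=HSX+o_P(1),\qquad\max_i|B_i-1|=o_P(1),\qquad\sum_i(B_i-1)=V^\top SX+o_P(1).\tag{12}$$
Expanding the logarithm gives $-\sum_i\log B_i=-V^\top SX+\frac12\|SX\|^2+o_P(1)$. We may therefore choose the constant in (11) so that
$$D_n=\tfrac12\|SN\|^2+d^\top N+o_P(1),\qquad d=S(SU-V).\tag{13}$$
Extend vectors of length $m$ by zeros. Since $Ed_k^2\le\sigma_k^2$, the sequence of vectors $d$ is tight in $\ell^2$.

**Step 3: moments of the gradient.** Let $\widetilde K$ be $K$ with the extra row $\widetilde K_{0i}=\xi_0(Y_i)/n$, and let $\mathcal E=\operatorname{diag}(\varepsilon_0,\dots,\varepsilon_n)$. The gradient of $-\sum_i\log B_i$ is $\bar\varepsilon^{-1}\mathcal E\{\mathbf 1-\widetilde K(1/\mathbf B)\}$. Thus
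$$\|\nabla D_n\|\le2c+\bar\varepsilon^{-1}\Big\{\|\mathcal E(\mathbf 1-\widetilde K\mathbf 1)\|+\|\mathcal E\widetilde K\|_{HS}\,\|\mathbf 1-1/\mathbf B\|\Big\}.\tag{14}$$
Put $r=K^\top\mathbf 1$. Condition on a sequence of samples along which
$$\|\widetilde K\|_{HS}+\|\widetilde K\mathbf 1-\mathbf 1\|+\|r-\mathbf 1\|=O(1),\qquad\max_{j,i}K_{ji}+\max_i|r_i-1|\to0.\tag{15}$$
Steps 1 and 2 show that these relations hold in probability.

Fix $q\ge2$. By Minkowski's inequality, the two norms in (14) that contain $\mathcal E$ are bounded in $L^q$. So is $\bar\varepsilon^{-1}$ for large $n$. For the last factor, write
$$1-\frac1{B_i}=\frac{\sum_{j\ge0}(\widetilde K_{ji}-n^{-1})\varepsilon_j}{\sum_{j\ge0}\widetilde K_{ji}\varepsilon_j}.$$
By Rosenthal's inequality, the numerator has $L^{2q}$ norm at most
$$C_q\Big\{|r_i-1|+\Big(\sum_j\widetilde K_{ji}^2\Big)^{1/2}+n^{-1/2}\Big\}.$$
The squares of these bounds have a bounded sum over $i$.

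By the arithmetic–geometric mean inequality, the denominator is at least $r_i\prod_{j\ge1}\varepsilon_j^{K_{ji}/r_i}$. Jensen's inequality gives $E\varepsilon_1^{-s}\le4^s$ for $0\le s\le1/2$. So for large $n$ the reciprocal of the denominator has $L^{2q}$ norm at most $4/r_i$.

Hölder's and Minkowski's inequalities now bound $\|\mathbf 1-1/\mathbf B\|$ in $L^q$. As $q$ is arbitrary, (15) implies condition (b) of Lemma 1.

**Step 4: expansion of $F$.** With $F\propto M/(\omega B)$,
$$\sqrt n(F-F_0)\varphi=\frac{n^{-1/2}M(\tilde\varphi/B)}{n^{-1}M(\xi_0/B)}.\tag{16}$$
The contribution of $M_\alpha$ to numerator or denominator is at most $M_\alpha g$, where $g=n^{-1/2}(1+\Phi)/(\omega B)$. Given $B$, we have $1-Ee^{-M_\alpha g}\le\int\log(1+g)\,d\alpha$. We show that this integral is $o_P(1)$.

Call $y$ bad if $\bar\varepsilon\,\omega(y)B(y)<n^{-1/4}/2$. We have
$$\bar\varepsilon\,\omega(y)B(y)\ge\frac{\varepsilon_0}n+\frac1n\sum_{j=1}^n\varepsilon_j\min\Big\{1,\frac{w(T_j,y)}{z(T_j)}\Big\}.$$
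The last average has mean $\omega_*(y)$ and variance at most $2\omega_*(y)/n$. By Chebyshev's inequality and (A3),
$$E\,\alpha(\text{bad})\le\alpha\{\omega_*<n^{-1/4}\}+8cn^{-3/4}=o(1/\log n).$$
With probability tending to one, $\bar\varepsilon\le2$ and $\varepsilon_0\ge1/n$. Then $1/(\omega B)$ is at most $2n^2$ everywhere, and at most $4n^{1/4}$ off the bad set. Hence
$$\int\log(1+g)\,d\alpha\le\int\log\{1+4n^{-1/4}(1+\Phi)\}\,d\alpha+\int_{\text{bad}}\log\{2n^2(2+\Phi)\}\,d\alpha=o_P(1).$$

By (12) and the law of large numbers, the denominator of (16) is now $1+o_P(1)$. Also $1/\mathbf B=\mathbf 1-HSX+o_P(1)$, and $\sup_{\mathcal F}n^{-1}\sum_i\eta_i^2\tilde\varphi(Y_i)^2=O_P(1)$.

By the multiplier central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.9.6), the process
$$\mathbb Z_n\varphi=n^{-1/2}\sum_i(\eta_i-1)\tilde\varphi(Y_i)$$
converges in law given the data, in probability, to a tight centered Gaussian process with covariance $G(\tilde\varphi\tilde\varphi')$. Applying the Cauchy–Schwarz inequality to the remainder in the numerator, we get, uniformly over $\mathcal F$,
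$$\sqrt n(F-F_0)\varphi=n^{-1/2}\sum_i\tilde\varphi(Y_i)+\mathbb Z_n\varphi-\gamma(\varphi)^\top SX+o_P(1).\tag{17}$$

For every $k$, set
$$\widehat X_k=\frac{n^{-1/2}\sum_i\{a_k(T_i)-\sigma_kh_k(Y_i)\}}{1-\sigma_k^2}.$$
The first $m$ of these form the vector $\widehat X=U+(I-S^2)^{-1}d$. By the definition of $\psi_\varphi$,
$$\Delta_n\varphi:=n^{-1/2}\sum_i\psi_\varphi(T_i,Y_i)=n^{-1/2}\sum_i\tilde\varphi(Y_i)-\sum_k\gamma_k(\varphi)\sigma_k\widehat X_k.$$
We have $E\widehat X_k^2=(1-\sigma_k^2)^{-1}$ and $\sup_{\mathcal F}\sum_k\gamma_k(\varphi)^2<\infty$. So $(\sigma_k\widehat X_k)_k$ is tight in $\ell^2$, and the terms with $k>m$ are uniformly $o_P(1)$. In particular $\Delta_n$ is asymptotically tight, and by the central limit theorem it converges in law to $\mathbb G$. Subtracting it from (17) gives
$$\sqrt n(F-F_0)\varphi-\Delta_n\varphi=\mathbb Z_n\varphi-\gamma(\varphi)^\top S\{N-(I-S^2)^{-1}d\}+o_P(1).\tag{18}$$

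**Step 5: from the reference law to the posterior.** Fix $\delta>0$. There are sets $\Omega_n$ of samples, of probability at least $1-\delta$ for large $n$, such that along every sequence of samples taken from them:

- $d$ lies in a fixed compact subset of $\ell^2$;
- (15) and the statements about $A$ in Step 1 hold;
- the remainders in (13) and (18) tend to zero in conditional probability;
- $\mathbb Z_n$ converges in conditional law.

It suffices to work along such a sequence. Passing to a subsequence, we may assume $d\to d^*$ in $\ell^2$.

By Lindeberg's theorem, any finite set of coordinates of $N$ converges to independent standard normals $N_k^*$. The covariance matrix of $N$ is $A^\top A$, which has bounded norm. So the coordinates beyond a large fixed index contribute uniformly little to $SN$ and to $d^\top N$. Thus $(SN,D_n)$ converges in law in $\ell^2\times\mathbb R$ to $((\sigma_kN_k^*)_k,D)$, where
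$$D=\sum_k\big(\tfrac12\sigma_k^2N_k^{*2}+d_k^*N_k^*\big).$$
We have $Ee^{pD}<\infty$ whenever $p>0$ and $p\sigma_1^2<1$. Since $\sigma_1<1$, all the hypotheses of Lemma 1 hold, and $e^{D_n}$ is uniformly integrable.

Now tilt the conditional reference law by $e^{D_n}$. The vector $x$ then has density $\mu_n$, while $M$ keeps its law and stays independent of the $\varepsilon_j$. By Proposition 1, $F$ has law $\Pi_n$.

By uniform integrability, the remainder in (18) still tends to zero, and the limit law of $SN$ is the previous one tilted by $e^D$. Under that tilt the $N_k^*$ are independent normals, with means $d_k^*/(1-\sigma_k^2)$ and variances $1/(1-\sigma_k^2)$.

The two terms on the right of (18) are therefore independent, with centered Gaussian limits whose covariances are the two terms of (4). This proves (b) with $F_0+n^{-1/2}\Delta_n$ in place of $\widehat F_n$. It remains to prove (a).

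**Step 6: the NPMLE.** Give the $i$-th observation mass proportional to $\beta_i/\omega(Y_i)$. Up to a constant, the log likelihood is $\sum_i\log\beta_i-\sum_j\log(K\beta)_j$. Ties cause no difficulty, since a maximizer divides mass equally among them.

This function is concave in $\log\beta$, so its maximizers are its stationary points. Setting $e^x=1/(K\beta)$, now with $x\in\mathbb R^n$, shows that they are the vectors $\beta=1/(K^\top e^x)$, where $x$ is a stationary point of the convex function
$$\Lambda(x)=\sum_i\log(K^\top e^x)_i-\sum_jx_j.$$
The function $\Lambda$ is constant in the direction $\mathbf 1$.

Take $x^*=A(\widehat X-U)$. Its Euclidean norm is $O_P(1)$ and its maximum norm is $o_P(1)$, so $e^{x^*}=\mathbf 1+x^*+o_P(1)$. By (8) and (10),
$$K^\top e^{x^*}=\mathbf 1+HS\widehat X+o_P(1),\qquad K\{1/(K^\top e^{x^*})\}=\mathbf 1+A(SV-S^2\widehat X)+o_P(1).$$
Multiplying the second vector coordinatewise by $e^{x^*}$ and subtracting $\mathbf 1$ gives
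$$\nabla\Lambda(x^*)=A\{(I-S^2)\widehat X-U+SV\}+o_P(1)=o_P(1).$$

The quadratic form $b^\top\nabla^2\Lambda(x)b$ is the sum over $i$ of the variances of $(b_j)$ under probabilities proportional to $(K_{ji}e^{x_j})_j$. If $\max_j|x_j|\le1$, it is at least $e^{-2}$ times its value at $x=0$. By (10) and (8), uniformly over unit vectors $b\perp\mathbf 1$, that value is
$$1-\|K^\top b\|^2+o_P(1)\ge1-\sigma_1^2+o_P(1).$$
So with probability tending to one, $\Lambda$ is strongly convex, with a fixed modulus, on the ball of radius $1/2$ about $x^*$ in $x^*+\mathbf 1^\perp$. Since the gradient at $x^*$ is $o_P(1)$, there is a minimizer $\hat x=x^*+o_P(1)$. By convexity it is global, and unique up to multiples of $\mathbf 1$.

Thus the NPMLE exists and is unique, with $\beta=\mathbf 1-HS\widehat X+o_P(1)$. Repeat the derivation of (17) with $\eta_i=1$, $M_\alpha=0$ and $\widehat X$ in place of $X$. This gives $\sqrt n(\widehat F_n-F_0)=\Delta_n+o_P(1)$, as required. ∎

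**Proof of Theorem 2.** We return to the variable $x$ of Step 2. By Lemma 1 and the subsequence argument of Step 5, $\kappa(\mu_n)$ is bounded below uniformly over $\Omega_n$ for large $n$. Fix a sample in $\Omega_n$, and take all moments under the joint posterior of $(F,x)$. Let $\bar g(x)=E\{g(F)\mid x\}$.

Moving $x$ to $x+\tau b$ has the same effect on $F$ as replacing $M$ by $M/\theta$, where $\theta=\sum_j\pi_je^{\tau b_j}$. By (6), the law of $M/\theta$ has density $\exp\{-M(\theta-1)+\int\log\theta\,d\alpha_n\}$ relative to that of $M$. Differentiating at $\tau=0$ gives
$$b^\top\nabla\bar g(x)=-\operatorname{Cov}\Big\{g(F),\,M\Big(\sum_jb_j\pi_j\Big)\,\Big|\,x\Big\}.$$
The second variable has conditional variance $\int(\sum_jb_j\pi_j)^2d\alpha_n\le J\|b\|^2$, where $J=\max_j\int\pi_j\,d\alpha_n$. Hence $\|\nabla\bar g\|^2\le J\operatorname{Var}(g\mid x)$.

In the construction of Proposition 1 we have $M=W_u\widetilde M$, and so $M\pi_j=\varepsilon_j$ for $0\le j\le n$. Therefore $\int\pi_j\,d\alpha_n=E(\varepsilon_j\mid x)$. By Jensen's inequality,
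$$E(J-4\log n)^+\le\sum_{j=0}^nE(\varepsilon_j-4\log n)^+\le C/n.$$
Cheeger's inequality, together with $\operatorname{Var}(g\mid x)\le1$, now yields
$$\operatorname{Var}g=E\operatorname{Var}(g\mid x)+\operatorname{Var}\bar g\le C\log n\;E\operatorname{Var}(g\mid x)+C/n.$$
Since $\mathsf Pg=E(\bar g\mid F)$, we have $E\operatorname{Var}(g\mid x)\le\operatorname{Var}g-\operatorname{Var}\mathsf Pg$. Consequently
$$\operatorname{Var}\mathsf Pg-\frac Cn\le\Big(1-\frac1{C\log n}\Big)\Big(\operatorname{Var}g-\frac Cn\Big).$$
The bound $|g|\le1$ is preserved by $\mathsf P$, so iteration completes the proof. ∎
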